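# Agnostic Learnability of Most Halfspaces via Logistic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2022) showed that logistic regression can have zero-one risk $\Omega(\sqrt{\mathrm{OPT}})$ on a well-behaved distribution, and that its risk is $\widetilde O(\mathrm{OPT})$ if the density is radially Lipschitz. Their hard feature distribution is built around one target halfspace. We ask how many targets a single feature distribution can make hard, when the label noise is chosen adversarially for each target.

For a random target, the exponent $1/2$ occurs only in the plane. In every dimension $d\ge3$ the expected risk is $\widetilde O(\mathrm{OPT}^{3/4})$, with no explicit dependence on $d$, and the exponent $3/4$ is optimal. If $d\ge4$ and three-dimensional projections have bounded densities, the risk is $\widetilde O(\mathrm{OPT})$. Neither bound assumes continuity, and both extend to random perturbations of an arbitrary target.

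Finally, for a bounded density, the targets with error exponent at most $b\in[1/2,1)$ form a set of Hausdorff dimension at most $\min\{4b-1,d-1\}$. One distribution attains this bound for all $b$ at once.

## 1 Introduction

We study logistic regression as an agnostic learner of homogeneous halfspaces. Features $x\in\mathbb R^d$ are drawn from a marginal $P_x$ and labeled by $\mathrm{sign}\langle u,x\rangle$, where the unit vector $u$ is the *target*. An adversary then changes an $\mathrm{OPT}$ fraction of the labels.

For well-behaved marginals, the worst case is understood. Frei et al. (2021) proved that logistic regression has zero-one risk $\widetilde O(\sqrt{\mathrm{OPT}})$, and Ji et al. (2022) gave a matching example. The latter authors also obtained $\widetilde O(\mathrm{OPT})$ when all two-dimensional projections have densities that are Lipschitz in the angle.

Their example places extra mass in two thin strips along the decision boundary, so the marginal itself is designed against the target. One set of features, however, can be used for many classification tasks. This leads to our question:

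> For how many targets can one well-behaved marginal defeat logistic regression?

In all of our results the adversary chooses the noise after seeing the target.

**A tight $\mathrm{OPT}^{3/4}$ rate for random targets.** In Section 2 we construct, for every $d\ge3$, a well-behaved marginal on which a constant fraction of targets have risk $\widetilde\Omega(\mathrm{OPT}^{3/4})$. In Section 3 we prove a matching upper bound for every well-behaved marginal. In the plane, by contrast, a constant fraction of targets can have risk $\Omega(\sqrt{\mathrm{OPT}})$.

**An $\widetilde O(\mathrm{OPT})$ upper bound without continuity.** Well-behavedness bounds the densities of two-dimensional projections. Section 3 shows that for $d\ge4$, the same requirement on three-dimensional projections gives $\widetilde O(\mathrm{OPT})$. This covers, for example, a Gaussian reweighted by an arbitrary measurable function with values in $[1/2,2]$. The optimal exponents of $\mathrm{OPT}$ are as follows.

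| Marginal | Worst target | Random target, $d=2$ | Random target, $d=3$ | Random target, $d\ge4$ |
|---|---|---|---|---|
| Well-behaved | $1/2$ | $1/2$ | $3/4$ | $3/4$ |
| Also bounded 3-dimensional densities | $1/2$ | n/a | $3/4$ | $1$ |

**The exact dimension of the set of hard targets.** In Section 4 we drop the randomness of the target and consider marginals with a bounded density. The targets with exponent $1/2$ form a set of dimension at most one, and the risk is $\widetilde O(\mathrm{OPT})$ outside a set of dimension at most three, however large $d$ is. The sharp bound $4b-1$ interpolates between these statements.

All three results rest on a two-sided estimate of the worst-case risk at each target by a quantity that does not involve the labels (Lemmas 2.2 and 3.3).

### 1.1 Related work

Without distributional assumptions, convex surrogates can fail badly (Ben-David et al., 2012), even under random label flips (Long and Servedio, 2010). Risk $O(\mathrm{OPT})+\epsilon$ is achievable for every target by localization under log-concave marginals (Awasthi et al., 2017), and by nonconvex SGD under well-behaved marginals (Diakonikolas et al., 2020). The latter paper also gives a log-concave example on which every convex surrogate has risk $\Omega(\mathrm{OPT}\ln(1/\mathrm{OPT}))$. Recently, Diakonikolas et al. (2026) reached $\widetilde O(\mathrm{OPT})$ on the hypercube by repeated hinge loss minimization.

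Our subject is unmodified logistic regression, for which the closest work is Ji et al. (2022). We reuse their separation of the noise from the clean risk and their norm estimates (Lemmas A.1 and A.2). Their analysis compares the risk along two directions, one of which the adversary influences. Ours evaluates a gradient only along the target, which lets us average over targets.

Misspecified regression recovers the direction of a single-index model under a linearity condition on the features (Li and Duan, 1989). Hall and Li (1993) showed that this condition holds approximately for most directions as $d\to\infty$, so the idea that most directions are benign goes back at least to them. We allow adversarial labels and obtain rates in $\mathrm{OPT}$ in each fixed dimension. Our perturbation model follows smoothed analysis (Spielman and Teng, 2004), applied to the target only.

Section 4 borrows from the theory of projections; see Mattila (2015). Lemma 4.3 adapts the Fourier method of Falconer (1982) and Peres and Schlag (2000), and Lemma 4.4 uses the energy estimate of Kaufman (1968). Random measures with bounded projections, as in Section 2, are studied by Shmerkin and Suomala (2018).

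### 1.2 Notation

Let $\mathbb S$ be the unit sphere, $\mathcal B(v,r)$ a Euclidean ball, $\varphi(v,w)$ the angle between two vectors, and $\Pi_V$ the orthogonal projection onto $V$. For a distribution $P$ of $(x,y)$, put
$$\ell(z)=\ln(1+e^{-z}),\qquad \mathcal R_{\log}(w)=\mathbb E\,\ell(y\langle w,x\rangle),\qquad \mathcal R_{0-1}(w)=\Pr(y\ne\mathrm{sign}\langle w,x\rangle).$$

We always assume the density conditions of Diakonikolas et al. (2020) and the tail conditions of Frei et al. (2021). The example of Ji et al. satisfies them.

**Assumption 1.1 (well-behaved).** There are $U,R,B>0$ and $\sigma:[0,\infty)\to[0,U]$ with $\int_0^\infty(1+r^2)\sigma(r)\,dr\le U$ such that the following hold.

1. For each two-dimensional subspace $V$, the vector $\Pi_Vx$ has a density $p_V(z)\le\sigma(\|z\|)$, and $p_V(z)\ge1/U$ for $\|z\|\le R$.
2. Either $\|x\|\le B$ almost surely (the *bounded* case), or $\Pr(|\langle v,x\rangle|\ge t)\le Be^{-t/B}$ for all $v\in\mathbb S$ and $t>0$ (the *sub-exponential* case).

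Set $L(\eta)=1$ in the bounded case and $L(\eta)=\ln(e/\eta)$ otherwise, and let $\lambda(\eta)=\eta L(\eta)$.

For a fixed marginal, a target $u\in\mathbb S$ and a noise budget $\eta\in(0,1/2]$, define
$$\mathrm{Err}(u,\eta)=\sup\{\mathcal R_{0-1}(w^*):\ P\text{ has marginal }P_x,\ \mathcal R_{0-1}(u)\le\eta,\ w^*\text{ minimizes }\mathcal R_{\log}\}.$$
Thus $\eta$ plays the role of $\mathrm{OPT}$. We bound $\mathrm{Err}$ by Borel functions of $u$, so its own measurability plays no role.

With $\psi(t)=\mathrm{sign}(t)/(1+e^{|t|})$, our label-free quantities are
$$G(w)=\mathbb E[\psi(\langle w,x\rangle)\,x],\qquad \Gamma(u,\rho_0)=\sup_{\rho\ge\rho_0}\|G(\rho u)\|.$$

Let $\mu$ be the uniform distribution on the ball of radius $B_0=\sqrt{d+2}$, which is isotropic. For a function $f$ on this ball, write $G_f(w)=\int\psi(\langle w,x\rangle)\,xf(x)\,d\mu$, and let $\|f\|_{\rm Lip}$ be the sum of $\sup|f|$ and the Lipschitz constant of $f$.

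The positive constants $c,C$ may change between occurrences. In Lemma 2.2, Section 3 and the lemmas used to prove them, they depend only on the parameters in the assumptions. Elsewhere they may also depend on $d$ and on the exponent $\alpha$ and measure $\nu$ under discussion.

## 2 An $\widetilde\Omega(\mathrm{OPT}^{3/4})$ lower bound for random targets

**Theorem 2.1.** Let $d\ge3$. For every sufficiently small $\eta$ there is an isotropic, bounded, well-behaved marginal, with $U,R,B$ depending only on $d$, such that for uniform $u\in\mathbb S$,
$$\Pr_u\left(\mathrm{Err}(u,\eta)\ge \frac{c\,\eta^{3/4}}{\sqrt{\ln(1/\eta)}}\right)\ge c.$$

All our lower bounds use only random label flips. Let $P^{u,\eta}$ be the distribution in which $\mathrm{sign}\langle u,x\rangle$ is flipped independently with probability $\eta$. Under this distribution $u$ is optimal and $\mathrm{OPT}=\eta$. The following lemma is proved in Appendix B.

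**Lemma 2.2.** For every $u\in\mathbb S$ and $\rho>0$, there is $\eta\in(0,1/2)$ with $\eta\le C/\rho^2$ such that the logistic minimizer under $P^{u,\eta}$ has zero-one risk at least $c\|G(\rho u)\|$. Consequently, for every $\eta\in(0,1/2]$,
$$\mathrm{Err}(u,\eta)\ge c\big(\eta+\Gamma(u,C/\sqrt\eta)\big).$$

### 2.1 Proof of Theorem 2.1

By Lemma 2.2, it suffices to arrange, for each large $\rho$, that $\|G(\rho u)\|\ge c\rho^{-3/2}/\sqrt{\ln\rho}$ for a constant fraction of targets. We use bumps of radius $1/\rho$, just numerous enough for their planar projections to have bounded density.

**Construction.** Let $N=\lceil\rho^2\ln\rho\rceil$, and draw $X_1,\dots,X_N$ independently from $\mu$. Given these points, let $Q$ be the law of $\pm X_I+Z/\rho$. Here the sign, the index $I$ and the vector $Z\in\mathcal B(0,1)$ are independent and uniform.

The covariance $\Sigma$ of $Q$ satisfies $\|\Sigma-I_d\|\le1/2$ with probability $1-o(1)$ as $\rho\to\infty$. On this event, let $\mu'$ be the image of $\mu$ under $M=(2I_d-\Sigma)^{1/2}$, and set
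$$P_x=\tfrac12Q+\tfrac12\mu'.$$
This marginal is isotropic and bounded.

**Well-behavedness.** The planar densities of $\mu'$ are bounded above, and bounded below near the origin. Those of $Q$ are at most $C\rho^2/N$ times the largest number of points $X_i$ in a tube $\{x:\|Ox-z\|\le1/\rho\}$. Here $O\in\mathbb R^{2\times d}$ has orthonormal rows and $\|z\|\le B_0+1$.

A $c/\rho$-net of the pairs $(O,z)$ gives at most $\rho^C$ tubes of radius $2/\rho$, one of which contains any given original tube within the support of $\mu$. The number of points in each is binomial with mean at most $C_1\ln\rho$. It exceeds $t\ge6C_1\ln\rho$ with probability at most $2^{-t}$. By a union bound, with probability $1-o(1)$ every tube contains at most $C\ln\rho$ points. Assumption 1.1 then holds.

**The size of $G$.** Fix orthogonal unit vectors $u,v$, and put $\bar\psi(t)=\mathbb E\,\psi(t+\langle u,Z\rangle)$. The function $\psi(\rho\langle u,x\rangle)x$ is even, and the law of $Z$ is invariant under reflection in $v^\perp$. Therefore
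$$\mathbb E_{x\sim Q}\big[\psi(\rho\langle u,x\rangle)\langle v,x\rangle\big]=\frac1N\sum_iY_i,\qquad Y_i=\langle v,X_i\rangle\,\bar\psi(\rho\langle u,X_i\rangle).$$

The $Y_i$ are independent, symmetric and bounded by $B_0$. Since $|\bar\psi(t)|\le e^{1-|t|}$, and $\bar\psi\ge\psi(4)$ on $[2,3]$, we have $c/\rho\le\mathbb EY_i^2\le C/\rho$. Hence
$$\mathbb E\Big(\sum_iY_i\Big)^2\ge cN/\rho,\qquad \mathbb E\Big(\sum_iY_i\Big)^4\le C(N/\rho)^2.$$
By the Paley–Zygmund inequality, $|N^{-1}\sum_iY_i|\ge c(N\rho)^{-1/2}$ with probability at least $c$.

By Fubini's theorem, some choice of the points satisfies both of the high-probability events above, and satisfies this last inequality for a constant fraction of targets. Finally, $\mu'$ contributes $\frac12MG_1(\rho Mu)$ to $G(\rho u)$. This is $O(\rho^{-2})$ by Lemma A.3, and so is negligible. ∎

## 3 $\widetilde O(\mathrm{OPT}^{3/4})$ and $\widetilde O(\mathrm{OPT})$ upper bounds for random targets

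We now show that the exponent in Theorem 2.1 is optimal, and that it improves under the following condition.

**Assumption 3.1 (order $k$).** There is $K$ such that $\Pr(\|\Pi_Vx\|\le\delta)\le K\delta^k$ for all $k$-dimensional subspaces $V$ and all $\delta>0$.

This holds whenever the $k$-dimensional projections have uniformly bounded densities. In particular, order $2$ follows from Assumption 1.1.

**Theorem 3.2.** Fix $u_0\in\mathbb R^d$ with $\|u_0\|\le1$, and $\tau\in(0,1]$. Let
$$g\sim N(0,I_d/d),\qquad w=u_0+\tau g,\qquad u=w/\|w\|,$$
and write $\lambda=\lambda(\eta)$. Every well-behaved marginal satisfies the following.

1. If $d\ge3$, then $\mathbb E\,\mathrm{Err}(u,\eta)\le C(\lambda/\tau^2)^{3/4}L(\eta)$.
2. If $d\ge4$ and Assumption 3.1 holds with $k=3$, then $\mathbb E\,\mathrm{Err}(u,\eta)\le C(\lambda/\tau^2)L(\eta)\sqrt{\ln(1/\eta)}$.
3. If $d\ge5$ and Assumption 3.1 holds with $k=4$, then $\mathbb E\,\mathrm{Err}(u,\eta)\le C\lambda/\tau^2$.

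The constant $C$ depends only on $U,R,B,K$.

Taking $u_0=0$ and $\tau=1$ gives a uniform target. Taking a unit vector $u_0$ gives an arbitrary target perturbed by an angle of order $\tau$. For constant $\tau$, part 3 gives $O(\mathrm{OPT})$ in the bounded case and $O(\mathrm{OPT}\ln(1/\mathrm{OPT}))$ in the sub-exponential case. These are the rates that Ji et al. obtain for radially symmetric marginals.

The key lemma is a converse to Lemma 2.2, and it also covers approximate minimizers. For $\epsilon\in[0,1)$, call $\hat w$ an *$\epsilon$-solution* for $u$ if
$$\|\hat w\|\le\epsilon^{-1/2}\quad\text{and}\quad\mathcal R_{\log}(\hat w)\le\mathcal R_{\log}(\rho u)+\epsilon^{3/2}\ \text{ for all finite }0\le\rho\le\epsilon^{-1/2}.$$
An exact minimizer is a $0$-solution.

**Lemma 3.3.** Suppose $\mathcal R_{0-1}(u)\le\eta$, and let $\Delta=\lambda(\eta)+\epsilon$. Every $\epsilon$-solution satisfies
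$$\mathcal R_{0-1}(\hat w)\le C\big(\Delta+\Gamma(u,c/\sqrt\Delta)\big).$$

The proof is in Appendix C. Lemma A.1(a) gives $\Gamma(u,\rho)\le C/\rho$, which recovers the known bound $O(\sqrt\lambda)$ for every target. For bounded marginals, Lemmas 2.2 and 3.3 together give an exact criterion:
$$\mathrm{Err}(u,\eta)=O(\eta)\ \text{ as }\eta\to0\quad\Longleftrightarrow\quad\|G(\rho u)\|=O(\rho^{-2})\ \text{ as }\rho\to\infty.$$

There is also a finite-sample consequence. When $u$ is an optimal halfspace, projected gradient descent on the empirical logistic risk finds an $\epsilon$-solution with probability $1-\delta$. It uses $\widetilde O(d\ln^3(1/\delta)/\epsilon^4)$ samples and $\widetilde O(d\ln^2(1/\delta)/\epsilon^{5/2})$ iterations (Ji et al., 2022, Lemma C.5). The proof below applies unchanged to these outputs, with $\lambda+\epsilon$ in place of $\lambda$.

### 3.1 Proof of Theorem 3.2

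Define
$$\chi(t)=t\ell''(t),\qquad H(v)=\mathbb E[\chi(\langle v,x\rangle)\,x].$$
For $t\ne0$ we have $\psi(t)=\int_1^\infty\chi(\rho t)\,d\rho/\rho$. Hence
$$\Gamma(u,\rho_0)\le\int_{\rho_0}^\infty\|H(\rho u)\|\,\frac{d\rho}\rho.\tag{1}$$
Since $\chi$ is an odd Schwartz function, we can write
$$\chi(t)=\int\hat\chi(\xi)e^{i\xi t}\,d\xi,\qquad|\hat\chi(\xi)|\le C\min\{|\xi|,1/|\xi|\}.\tag{2}$$

For $\omega>0$, put $L_\omega=L(1/(2+\omega))$ and
$$e_2(\omega)=\omega^{-3/2}L_\omega,\qquad e_3(\omega)=\omega^{-2}L_\omega\sqrt{\ln(2+\omega)},\qquad e_4(\omega)=\omega^{-2}.$$

**Lemma 3.4.** Suppose Assumption 3.1 holds with $k\in\{2,3,4\}$ and $k\le d-1$. Then $\mathbb E_g\|H(\rho w)\|^2\le Ce_k(\rho\tau)^2$ for all $\rho>0$.

Since $\mathbb E\|w\|^6\le C$, inequality (1), Cauchy–Schwarz and Lemma 3.4 give
$$\begin{aligned}\mathbb E\,\Gamma(u,\rho_0)&\le\int_0^\infty\mathbb E\big[\mathbf 1\{\|w\|\ge\rho_0/\rho\}\,\|H(\rho w)\|\big]\frac{d\rho}\rho\\&\le C\int_0^\infty\min\{1,(\rho/\rho_0)^3\}\,e_k(\rho\tau)\frac{d\rho}\rho\ \le\ Ce_k(\rho_0\tau).\end{aligned}$$
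The last step uses $e_k(s\omega)\le s^{-2}e_k(\omega)$ for $s\le1$, and $e_k(s\omega)\le Cs^{-1}e_k(\omega)$ for $s\ge1$. Now take $\rho_0=c/\sqrt\lambda$ and apply Lemma 3.3. The logarithmic factors are as stated because $\rho_0\tau\le c/\sqrt\eta$. ∎

### 3.2 Proof of Lemma 3.4

The second moment is governed by how often two independent examples are nearly collinear. Put $\omega=\rho\tau$, and for $v\in\mathbb S$ define
$$a(x)=\frac{\|x\|}{\sqrt d},\qquad r_v(x)=\frac{\|\Pi_{v^\perp}x\|}{\sqrt d},\qquad J=\sup_{v\in\mathbb S}\mathbb E\,\frac{\langle v,x\rangle^2}{\max\{r_v(x),1/\omega\}^3}.$$

**Mass near a line.** Let $V$ be a uniformly random $k$-dimensional subspace of $v^\perp$. This requires $k\le d-1$, which is why the plane is exceptional. For fixed $x$,
$$\mathbb E_V\|\Pi_Vx\|^2=\frac{kd}{d-1}\,r_v(x)^2\le2k\,r_v(x)^2.$$
Thus $\|\Pi_Vx\|\le2\sqrt k\,r_v(x)$ with probability at least $1/2$. Averaging Assumption 3.1 over $V$ gives
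$$\Pr(r_v(x)\le\delta)\le C\delta^k.$$
Since $a\ge r_v$ and $k\ge2$, it follows that $\mathbb E[1/a(x)]\le C$.

By Lemma A.1(d), $\mathbb E[\langle v,x\rangle^2\mathbf 1\{r_v\le\delta\}]\le C\delta^kL(\delta)^2$ for $\delta\le1$. For $\omega\ge1$, a dyadic decomposition therefore gives
$$J\le C\sum_{j=0}^{\lceil\log_2\omega\rceil}2^{(3-k)j}L(2^{-j})^2.$$
For $\omega<1$ we have $J\le C\omega^3$. In both cases $\omega^{-4}J\le Ce_k(\omega)^2$. It remains to bound the squared mean and the variance of $H(\rho w)$ by $C\omega^{-4}J$.

**The mean.** The variable $\rho\langle w,x\rangle$ is Gaussian with standard deviation $\omega a(x)$. For every unit $v$, Lemma A.4 and Cauchy–Schwarz give
$$|\langle v,\mathbb E_gH(\rho w)\rangle|\le\frac C{\omega^2}\,\mathbb E\frac{|\langle v,x\rangle|}{\max\{a,1/\omega\}^2}\le\frac C{\omega^2}\sqrt{J\;\mathbb E[1/a]}.$$

**The variance.** For independent $x,x'\sim P_x$,
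$$\mathbb E_g\|H(\rho w)-\mathbb E_gH(\rho w)\|^2=\mathbb E_{x,x'}\Big[\langle x,x'\rangle\,\mathrm{Cov}_g\big(\chi(\rho\langle w,x\rangle),\chi(\rho\langle w,x'\rangle)\big)\Big].$$
By symmetry, at the cost of a factor $2$ we may restrict to $a':=a(x')\le a:=a(x)$.

Let $v=x'/\|x'\|$, and let $\gamma$ and $s$ be the cosine and sine of $\varphi(x,x')$. Then
$$\langle x,x'\rangle=d\,aa'\gamma,\qquad\langle v,x\rangle^2=d\,a^2\gamma^2,\qquad r_v(x)=as.$$
By Lemma A.4, the integrand has absolute value at most
$$C\,d\,aa'\gamma^2\min\Big\{\frac1{\omega a},\frac1{\omega^4a^2a'^2s^3}\Big\}\le\frac{C}{\omega^4a'}\cdot\frac{\langle v,x\rangle^2}{\max\{r_v(x),1/\omega\}^3}.$$
The factor $d$ has been absorbed into $\langle v,x\rangle^2$. Integrating over $x$ and then over $x'$ gives at most $C\omega^{-4}J\,\mathbb E[1/a']\le C\omega^{-4}J$. ∎

## 4 A sharp $4b-1$ bound on the dimension of hard targets

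For a fixed marginal, define the *error exponent* of a target by
$$\beta(u)=\liminf_{\eta\to0}\frac{\ln\mathrm{Err}(u,\eta)}{\ln\eta}.$$
By Lemmas 2.2 and 3.3, it lies in $[1/2,1]$. It is the largest exponent for which the guarantee $\eta^{\beta(u)-o(1)}$ holds at all small noise levels. Write $\dim$ for Hausdorff dimension.

**Theorem 4.1.** Let $P_x$ be well-behaved, with a bounded density on $\mathbb R^d$.

1. For every $b\in[1/2,1)$, we have $\dim\{u:\beta(u)\le b\}\le4b-1$.
2. For every $u$ outside a set of dimension at most $3$, there is $C_u<\infty$ such that $\mathrm{Err}(u,\eta)\le C_u\lambda(\eta)$ for all $\eta$.

Call a marginal *nearly uniform* if it is isotropic and has a density relative to $\mu$ that is continuous on the ball, with values in $[1/2,3/2]$. Such marginals are well-behaved and satisfy Assumption 3.1 for every $k\le d$, with constants depending only on $d$.

**Theorem 4.2.** Let $d\ge2$.

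1. There is a nearly uniform marginal such that, for all $b\in[1/2,1)$,
$$\dim\{u:\beta(u)\le b\}=\min\{4b-1,\,d-1\}.$$
If $d\in\{2,3\}$, it also satisfies $\beta(u)=d/4$ for almost every $u$.
2. If $d\in\{2,3\}$, then for every sufficiently small $\eta$ there is a nearly uniform marginal with $\Pr_u(\mathrm{Err}(u,\eta)\ge c\eta^{d/4})\ge c$ for uniform $u$.

Thus one continuous density on a disk has exponent $1/2$ at almost every target. In dimension three, the optimal rate for a random target and bounded marginals is exactly $\Theta(\mathrm{OPT}^{3/4})$.

### 4.1 Proof of Theorem 4.1

The following lemma is proved in Appendix D.

**Lemma 4.3.** Let $p:\mathbb R^d\to\mathbb R$ satisfy $\|p\|_*^2:=\int(1+\|x\|^2)^{d+1}p(x)^2dx<\infty$, and define $G,H,\Gamma$ with $p(x)\,dx$ in place of $P_x$. For every $\alpha>0$ with $\alpha\ne3$, there is a Borel function $A_\alpha:\mathbb S\to[0,\infty]$ such that
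$$\Gamma(u,\rho)\le CA_\alpha(u)\,\rho^{-\min\{(1+\alpha)/2,\,2\}}\qquad\text{for all }u\in\mathbb S,\ \rho>0.$$
Moreover, $\int A_\alpha^2\,d\nu\le CK\|p\|_*^2$ for every measure $\nu$ on $\mathbb S$ that satisfies $\nu(\mathcal B(v,r))\le Kr^\alpha$ for all $v,r$.

A bounded density with our tail conditions has $\|p\|_*<\infty$. Let $E_\alpha=\{A_\alpha=\infty\}$. By Frostman's lemma (see Mattila, 2015), every Borel set of dimension greater than $\alpha$ supports a nonzero measure with $\nu(\mathcal B(v,r))\le r^\alpha$. Lemma 4.3 therefore implies $\dim E_\alpha\le\alpha$.

If $4b-1<\alpha<3$ and $u\notin E_\alpha$, Lemma 3.3 gives $\beta(u)\ge(1+\alpha)/4>b$. Letting $\alpha$ decrease to $4b-1$ proves part 1.

If $\alpha>3$ and $u\notin E_\alpha$, the same lemma gives $\mathrm{Err}(u,\eta)\le C(1+A_\alpha(u))\lambda(\eta)$. This proves part 2, with exceptional set $\bigcap_{\alpha>3}E_\alpha$. ∎

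### 4.2 Proof of Theorem 4.2

A probability measure $\nu$ is *$\alpha$-regular* if $cr^\alpha\le\nu(\mathcal B(v,r))\le Cr^\alpha$ for all $v$ in its support and all $r\le1$. Such measures exist on $\mathbb S$ for every $0<\alpha<d-1$. For example, take the product of $d-1$ copies of a Cantor measure of dimension $\alpha/(d-1)$, and embed it by a bi-Lipschitz map.

The next lemma, also proved in Appendix D, handles one scale.

**Lemma 4.4.** Let $\nu$ be $\alpha$-regular on $\mathbb S$ with $1<\alpha<3$, or let $\nu$ be uniform on a great circle and $\alpha=1$. For every sufficiently large $\rho$, there is a Lipschitz function $f$ with $|f|\le1$, orthogonal in $L^2(\mu)$ to all polynomials of degree at most two, such that
$$\nu\{u:\|G_f(\rho u)\|\ge c_\nu\rho^{-(1+\alpha)/2}\}\ge c_\nu.$$
Here $c_\nu>0$ does not depend on $\rho$.

For part 2, let $\nu$ be uniform on $\mathbb S$, so that $\alpha=d-1$, and take $P_x=(1+f/2)\mu$. Orthogonality makes this an isotropic probability measure. Since $\|G_1(\rho u)\|\le C\rho^{-2}$ by Lemma A.3, the claim follows from Lemma 2.2.

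For part 1, we superpose widely separated scales. Form a countable family consisting of:

- the uniform measure on a great circle;
- one $\alpha$-regular measure for each rational $\alpha\in(1,\min\{3,d-1\})$;
- the uniform measure on $\mathbb S$, if $d=3$.

List the family as $\nu_1,\nu_2,\dots$, with each member appearing infinitely often, and let $\alpha_n$ be the exponent of $\nu_n$.

Set $\kappa_1=1/4$. Given $\kappa_n$, choose $\rho_n$ large enough for Lemma 4.4 to apply to $\nu_n$, and such that
$$\ln\rho_n\ge\frac1{\kappa_n}+\sum_{i<n}\|f_i\|_{\rm Lip}.$$
Let $f_n$ and $T_n$ be the function and the set of targets given by that lemma, and put $\kappa_{n+1}=\kappa_n/\rho_n^2$. Then
$$P_x=\Big(1+\sum_n\kappa_nf_n\Big)\mu$$
is nearly uniform.

Consider $G(\rho_nu)$. By Lemma A.3, the constant term and the terms $i<n$ contribute at most $C\rho_n^{-2}\ln\rho_n$. The terms $i>n$ contribute at most $B_0\sum_{i>n}\kappa_i\le C\rho_n^{-2}$. Hence for $u\in T_n$,
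$$\|G(\rho_nu)\|\ge\frac{c_{\nu_n}\rho_n^{-(1+\alpha_n)/2}}{\ln\rho_n}-\frac{C\ln\rho_n}{\rho_n^2}.\tag{3}$$

Fix a member $\nu$ of the family, with exponent $\alpha$. Let $T$ be the set of targets that lie in $T_n$ for infinitely many $n$ with $\nu_n=\nu$. Then $\nu(T)\ge c_\nu$, so $\dim T\ge\alpha$ by the mass distribution principle. Since $\alpha<3$, inequality (3) and Lemma 2.2 give $\beta\le(1+\alpha)/4$ on $T$. Taking the supremum over the exponents $\alpha\le4b-1$ in the family proves the lower bound on the dimension. Theorem 4.1 gives equality.

Finally, let $d\in\{2,3\}$. Whenever $\nu_n$ is uniform on $\mathbb S$, compose $f_n$ with an independent uniformly random rotation. This rotates $T_n$ and changes none of the estimates. By the second Borel–Cantelli lemma, each fixed $u$ almost surely lies in infinitely many of the rotated sets. By Fubini's theorem, some choice of rotations therefore gives $\beta\le d/4$ almost everywhere. The reverse inequality always holds for $d=2$, and holds almost everywhere for $d=3$ by Theorem 4.1. ∎

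## 5 Open problems

For bounded marginals and $d\ge4$, Theorem 2.1 and the first part of Theorem 3.2 differ by a factor $\sqrt{\ln(1/\mathrm{OPT})}$. Which is tight? We also do not know the optimal dependence on the perturbation size $\tau$.

Theorem 4.1 uses a bounded density on all of $\mathbb R^d$. How large can the set $\{\beta\le b\}$ be when only the two-dimensional projections are controlled?

## A Technical lemmas

**Lemma A.1.** For every unit $v$ and every $w\ne0$:

- (a) $\mathbb E[e^{-|\langle w,x\rangle|}(1+\langle v,x\rangle^2)]\le C/\|w\|$.
- (b) $c\,\varphi(v,w)\le\Pr(\mathrm{sign}\langle v,x\rangle\ne\mathrm{sign}\langle w,x\rangle)\le C\varphi(v,w)$.
- (c) $\mathbb E|\langle v,x\rangle|\ge c$, and $\mathcal R_{\log}(w)\ge c/(1+\|w\|)$ for any labels.
- (d) If $\Pr(E)\le\delta\le1$, then $\mathbb E[|\langle v,x\rangle|^j\mathbf 1_E]\le C\delta L(\delta)^j$ for $j=1,2$.

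*Proof.* Work in a plane containing $v$ and $w$. For (a), use polar coordinates, the envelope $\sigma$, and
$$\int_0^{2\pi}e^{-t|\cos\theta|}\,d\theta\le4\int_0^\infty e^{-2t\theta/\pi}d\theta=\frac{2\pi}t.\tag{4}$$
For (b), integrate the two density bounds over the double wedge of disagreement.

The lower density bound gives $\mathbb E|\langle v,x\rangle|\ge c$ and $\Pr(|\langle w,x\rangle|\le1)\ge c/(1+\|w\|)$. On the latter event the loss is at least $\ell(1)$, which proves (c).

Part (d) is immediate in the bounded case. Otherwise, split at $|\langle v,x\rangle|=B\ln(e/\delta)$ and integrate the tail. ∎

For a target $u$, write $y_u=\mathrm{sign}\langle u,x\rangle$, and let $\mathcal R_u(w)=\mathbb E\,\ell(y_u\langle w,x\rangle)$ be the clean risk.

**Lemma A.2.** Suppose $\mathcal R_{0-1}(u)\le\eta$, and let $q=\mathbb E[\mathbf 1\{y\ne y_u\}\,y_ux]$. For $\rho>0$ and $w\ne0$:

- (a) $\mathcal R_{\log}(w)=\mathcal R_u(w)+\langle q,w\rangle$ and $\|q\|\le C\lambda(\eta)$. Also, $\mathcal R_{\log}(\rho u)\le C/\rho+\rho\|q\|$.
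- (b) $\nabla\mathcal R_u(\rho u)=-G(\rho u)$ and $\|\nabla^2\mathcal R_u(w)\|\le C/\|w\|$.
- (c) If $\mathcal R_{\log}(w)\le t$, then $1+\|w\|\ge c/t$ and $\varphi(w,u)\le C(t+\eta)$.

*Proof.* Part (a) follows from $\ell(-z)=\ell(z)+z$, the bound $\ell(z)\le e^{-z}$, and Lemma A.1(a, d). Part (b) follows from $\ell'(z)=-1/(1+e^z)$, the bound $\ell''(z)\le e^{-|z|}$, and Lemma A.1(a). Part (c) follows from $\mathcal R_{0-1}\le\mathcal R_{\log}/\ln2$ and Lemma A.1(b, c). ∎

**Lemma A.3.** For Lipschitz $f$, $u\in\mathbb S$ and $\rho>0$, we have $\|G_f(\rho u)\|\le C\|f\|_{\rm Lip}/\rho^2$.

*Proof.* Let $\tilde x$ be the reflection of $x$ in $u^\perp$. Since $\psi$ is odd and $\mu$ is invariant under reflections,
$$G_f(\rho u)=\frac12\int\psi(\rho\langle u,x\rangle)\big(xf(x)-\tilde xf(\tilde x)\big)\,d\mu.$$
The integrand has norm at most $C\|f\|_{\rm Lip}|t|e^{-\rho|t|}$, where $t=\langle u,x\rangle$ has a bounded density. ∎

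**Lemma A.4.** Let $Z,Z'$ be jointly Gaussian standard normal variables with correlation $\gamma$, and put $s=\sqrt{1-\gamma^2}$. For $\theta,\theta'\in\mathbb R$ and $A,A'>0$, let $F=\chi(\theta+AZ)$ and $F'=\chi(\theta'+A'Z')$. With an absolute constant $C$,
$$|\mathbb EF|\le C\min\{1,A^{-2}\},\qquad|\mathrm{Cov}(F,F')|\le C|\gamma|\min\Big\{\frac1A,\frac1{(AA')^2s^3}\Big\}.$$

*Proof.* The function $\chi$ is bounded, and (2) gives $|\mathbb EF|\le C\int|\xi|e^{-A^2\xi^2/2}d\xi\le C/A^2$.

Next, we have $|\mathbb E[F'\mid Z]-\mathbb EF'|\le C|\gamma|(1+|Z|)$. For $|\gamma|>1/2$ this follows from boundedness. Otherwise it follows by bounding the total variation distance between $N(\gamma Z,s^2)$ and $N(0,1)$. Since $\chi$ is integrable and $(1+|z|)e^{-z^2/2}$ is bounded, $\mathbb E[|F|(1+|Z|)]\le C/A$. This proves the first covariance bound.

For the second, assume $s>0$. In (2) the shifts $\theta,\theta'$ contribute only factors of modulus one. Rescaling the two frequencies gives
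$$|\mathrm{Cov}(F,F')|\le\frac C{(AA')^2}\iint|\xi\xi'|\,\Big|e^{-(\xi^2+2\gamma\xi\xi'+\xi'^2)/2}-e^{-(\xi^2+\xi'^2)/2}\Big|\,d\xi\,d\xi'.$$
If $|\gamma|\le1/2$, the difference of exponentials is at most $|\gamma\xi\xi'|e^{-(\xi^2+\xi'^2)/4}$, so the integral is at most $C|\gamma|$. If $|\gamma|>1/2$, note that the first exponential is $2\pi/s$ times a Gaussian density with both variances equal to $s^{-2}$. The integral is then at most $2\pi/s^3+2\pi\le C|\gamma|/s^3$. ∎

## B Omitted proofs from Section 2

*Proof of Lemma 2.2.* Under $P^{u,\eta}$, the vector in Lemma A.2 is $q=\eta\,\mathbb E[y_ux]$, so $\|q\|\le C\eta$. For $0<\eta\le1/2$,
$$(1-\eta)\ell(z)+\eta\ell(-z)\ge\eta|z|,$$
and hence $\mathcal R_{\log}(w)\ge c\eta\|w\|$. The risk is also strictly convex in $w$ and jointly continuous in $(w,\eta)$. It therefore has a unique minimizer $w_\eta$, which depends continuously on $\eta\in(0,1/2]$.

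Comparison with $u/\sqrt\eta$ gives $\mathcal R_{\log}(w_\eta)\le C\sqrt\eta$, and so $\|w_\eta\|\le C/\sqrt\eta$. By Lemma A.2(c), $\langle w_\eta,u\rangle\to\infty$ as $\eta\to0$. By symmetry, $w_{1/2}=0$. Thus some $\eta\in(0,1/2)$ satisfies $\langle w_\eta,u\rangle=\rho$, and this $\eta$ is at most $C/\rho^2$.

Write $w_\eta=\rho u+h$ with $h\perp u$, and let $\varphi=\varphi(w_\eta,u)$. Every point on the segment from $\rho u$ to $w_\eta$ has norm at least $\rho$. Stationarity and Lemma A.2(b) give
$$\|G(\rho u)\|=\|q+\nabla\mathcal R_u(w_\eta)-\nabla\mathcal R_u(\rho u)\|\le C\eta+C\|h\|/\rho=C(\eta+\tan\varphi).$$
Since also $\|G\|\le C$, we obtain $\|G(\rho u)\|\le C(\eta+\varphi)$.

The zero-one risk of $w_\eta$ is at least $\eta$, and by Lemma A.1(b) it is at least $c\varphi-\eta$. Hence it is at least $c(\eta+\varphi)$, which proves the first claim. The second follows because $\mathrm{Err}(u,\eta)$ is nondecreasing in $\eta$ and is at least $\eta$. ∎

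## C Omitted proofs from Section 3

*Proof of Lemma 3.3.* We may assume that $\Delta$ is below a small constant. Comparison with $u/\sqrt\Delta$ gives $\mathcal R_{\log}(\hat w)\le C\sqrt\Delta$. Write $\hat w=\rho u+h$ with $h\perp u$. By Lemma A.2(c),
$$c/\sqrt\Delta\le\rho\le\epsilon^{-1/2},\qquad\|h\|\le\rho/2,\qquad\rho R\ge4.$$
If $h=0$ there is nothing to prove. Otherwise, we claim that
$$D:=\mathcal R_u(\rho u+h)-\mathcal R_u(\rho u)-\langle\nabla\mathcal R_u(\rho u),h\rangle\ge c\|h\|^2/\rho.\tag{5}$$

By convexity, $D$ is the expectation of a nonnegative function of $x_1=\langle u,x\rangle$ and $x_2=-\langle h,x\rangle/\|h\|$. Restrict it to the square $[0,R/2]^2$, where the density is at least $1/U$. With $a=\|h\|x_2$, the function there equals
$$\ell(\rho x_1-a)-\ell(\rho x_1)+a\ell'(\rho x_1)=\int_0^a(a-t)\,\ell''(\rho x_1-t)\,dt.$$
Since $0\le t\le a\le\rho R/4$ and $\rho R\ge4$,
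$$\int_0^{R/2}\ell''(\rho x_1-t)\,dx_1\ge\frac1\rho\int_0^1\ell''(z)\,dz=\frac c\rho.$$
Integrating over $t$ and $x_2$ proves (5).

Because $\hat w$ is an $\epsilon$-solution, Lemma A.2 gives
$$\epsilon^{3/2}\ge\mathcal R_{\log}(\hat w)-\mathcal R_{\log}(\rho u)=D+\langle q-G(\rho u),h\rangle.$$
Put $t=\|h\|/\rho=\tan\varphi(\hat w,u)$. Dividing by $\rho$, and using (5) and $\epsilon^{3/2}/\rho\le C\Delta^2$, we get
$$ct^2\le C\Delta^2+t\big(C\Delta+\|G(\rho u)\|\big).$$
Hence $t\le C(\Delta+\|G(\rho u)\|)$, and Lemma A.1(b) completes the proof. ∎

## D Omitted proofs from Section 4

*Proof of Lemma 4.3.* The function $xp(x)$ is integrable by Cauchy–Schwarz. Define
$$m(\xi)=\int xp(x)e^{i\langle\xi,x\rangle}dx,\qquad A_\alpha(u)^2=\int_0^\infty\|m(su)\|^2(1+s)^\alpha\,ds.$$
By (2), $H(\rho u)=\int\hat\chi(t)\,m(t\rho u)\,dt$. Since $\|m(-\xi)\|=\|m(\xi)\|$, Cauchy–Schwarz gives
$$\|H(\rho u)\|\le\frac{CA_\alpha(u)}\rho\left(\int_0^\infty\frac{\min\{s/\rho,\rho/s\}^2}{(1+s)^\alpha}\,ds\right)^{1/2}.$$
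The integral is at most $C\rho^{1-\alpha}$ if $\alpha<3$, and at most $C\rho^{-2}$ if $\alpha>3$. Now (1) gives the first claim.

For the second, let $\tilde\nu$ be the image of $(1+s)^\alpha\,ds\,d\nu(u)$ under $(s,u)\mapsto su$. Consider a unit lattice cube $I$ at distance $s_0$ from the origin. If $su\in I$, then $s\in[s_0,s_0+\sqrt d]$, and $u$ lies in a set of diameter at most $C/(1+s_0)$. Thus $\tilde\nu(I)\le CK$.

Apply the Sobolev embedding $W^{d,2}(I)\subset L^\infty(I)$ on each cube, followed by Plancherel's theorem:
$$\int A_\alpha^2\,d\nu=\int\|m\|^2d\tilde\nu\le CK\sum_I\sup_I\|m\|^2\le CK\|m\|_{W^{d,2}(\mathbb R^d)}^2\le CK\|p\|_*^2.\qquad∎$$

*Proof of Lemma 4.4.* We attach a thin slab to each of many targets and combine the slabs with random signs.

**The slabs.** Take a maximal $3/\rho$-separated set $u_1,\dots,u_N$ in the support of $\nu$. The balls $\mathcal B_j=\mathcal B(u_j,1/\rho)$ are disjoint. By regularity, $\nu(\mathcal B_j)=\Theta(\rho^{-\alpha})$ and $N=\Theta(\rho^\alpha)$. Choose unit vectors $v_j\perp u_j$, and set
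$$\phi_j(x)=\frac{\langle v_j,x\rangle}{\nu(\mathcal B_j)}\int_{\mathcal B_j}\psi(\rho\langle u,x\rangle)\,d\nu(u),\qquad\Phi=\sum_j\phi_j^2.$$

The part of the support of $\mu$ where $2B_0\le\rho\langle u_j,x\rangle\le3B_0$ and $\langle v_j,x\rangle\ge1$ has measure at least $c/\rho$. On it, $\rho\langle u,x\rangle\in[B_0,4B_0]$ for every $u\in\mathcal B_j$, so $\phi_j\ge\psi(4B_0)$. Therefore
$$\int\Phi\,d\mu\ge cN/\rho.$$

**Their overlap.** By Jensen's inequality, $\Phi\le CNW$, where $W(x)=\int e^{-\rho|\langle u,x\rangle|}d\nu(u)$. We claim that $\|W\|_{L^{3/2}(\mu)}\le C/\rho$.

For a great circle in a plane $V$, inequality (4) gives $W(x)\le1/(\rho\|\Pi_Vx\|)$, and $\|\Pi_Vx\|^{-3/2}$ is $\mu$-integrable.

For $\alpha>1$, the pair $(\langle u,x\rangle,\langle u',x\rangle)$ has density at most $C/\sin\varphi(u,u')$ under $\mu$. Since $\nu\{u':\sin\varphi(u,u')\le\delta\}\le C\delta^\alpha$,
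$$\int W^2d\mu\le\frac C{\rho^2}\iint\frac{d\nu(u)\,d\nu(u')}{\sin\varphi(u,u')}\le\frac C{\rho^2}.$$

This proves the claim. By Cauchy–Schwarz,
$$\int\Phi^{1/2}d\mu\ge\frac{(\int\Phi\,d\mu)^2}{\int\Phi^{3/2}d\mu}\ge c\sqrt{N/\rho}.$$

**The perturbation.** By Khintchine's inequality, there are signs $s_j$ such that $\phi=\sum_js_j\phi_j$ satisfies $\int|\phi|\,d\mu\ge c\sqrt{N/\rho}$. Approximating $\mathrm{sign}(\phi)$ in $L^1(\mu)$ gives a Lipschitz function $f_0$ with $|f_0|\le1$ and $\int f_0\phi\,d\mu\ge c\sqrt{N/\rho}$. On the other hand,
$$\int f_0\phi\,d\mu=\sum_j\frac{s_j}{\nu(\mathcal B_j)}\int_{\mathcal B_j}\langle v_j,G_{f_0}(\rho u)\rangle\,d\nu(u)\le C\rho^\alpha\int\|G_{f_0}(\rho u)\|\,d\nu(u).$$
Consequently $\int\|G_{f_0}(\rho u)\|\,d\nu\ge c\rho^{-(1+\alpha)/2}$.

Let $\bar f$ be the $L^2(\mu)$-projection of $f_0$ onto the polynomials of degree at most two. That space is finite-dimensional, so $\|\bar f\|_{\rm Lip}\le C_0$ for a constant $C_0$ depending only on $d$. By Lemma A.3, $\|G_{\bar f}(\rho u)\|\le C\rho^{-2}$, which is negligible because $\alpha<3$.

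The function $f=(f_0-\bar f)/(1+C_0)$ is thus Lipschitz, bounded by $1$, and orthogonal to these polynomials. It satisfies
$$\int\|G_f(\rho u)\|\,d\nu\ge c\rho^{-(1+\alpha)/2},\qquad\int\|G_f(\rho u)\|^2d\nu\le C\rho^{-(1+\alpha)},$$
where the second bound is Lemma 4.3 applied to the density of $f\mu$. The Paley–Zygmund inequality completes the proof. ∎
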